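# Polynomial-time generative training of quantum Boltzmann machines with hidden units

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time quantum algorithm for the gradient of the quantum relative entropy of a Boltzmann machine with visible and hidden units. Earlier algorithms for this gradient depend on the inverse of the smallest eigenvalue of the visible state, which is always exponentially large. Ours applies to any classical restricted Boltzmann machine of bounded weight per unit, at any fixed temperature, plus arbitrary few-body quantum couplings whose weight per unit is below a constant. The couplings may be dense and noncommuting, and the number of hidden units and the data state are unrestricted. Such machines can therefore be trained to approximate stationarity in polynomial time whenever their Gibbs states can be prepared efficiently. We also show that the task is classically hard. Even at arbitrarily high temperature, with one hidden unit and one bit string as data, an efficient classical gradient algorithm would solve the decisional Diffie–Hellman problem in quasi-polynomial time.

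## 1 Introduction

A quantum Boltzmann machine [2, 3] describes a quantum state as the marginal of a thermal state. Its $n$ qubits are divided into $n_v$ visible units and the remaining hidden units, and a Hamiltonian $H$ defines

$$\sigma=\frac{e^{-H}}{\mathcal Z},\qquad \sigma_v=\mathrm{Tr}_h\,\sigma=\frac{e^{-K}}{\mathcal Z},\qquad K:=-\log \mathrm{Tr}_h\,e^{-H}.$$

Generative training adjusts $H$ to reduce the relative entropy $S(\rho|\sigma_v)$ from a data state $\rho$. Without hidden units $K=H$, and the gradient is a difference of two simple expectation values [3, 4]. With hidden units it involves the derivative of the *effective Hamiltonian* $K$.

Wiebe and Wossnig [1] set out to show that training with hidden units is efficient whenever Gibbs state preparation is. Their first method requires commuting hidden terms and optimizes an upper bound on the objective. Their second treats the true gradient, through a series for $\log\sigma_v$ that needs a lower bound $1/\kappa$ on the spectrum of $\sigma_v$. Wilde [5] later expressed the gradient through the *modular flow* $e^{iKt}(\cdot)e^{-iKt}$ and gave an algorithm based on block-encodings of powers of $\sigma_v$. Its cost also grows polynomially with $\kappa$, and Lim and Kim [6] show that this is unavoidable for the modular flow of a black-box state. Since $\kappa\ge 2^{n_v}$, none of these methods computes the true gradient in polynomial time. The difficulty disappears when the visible terms commute [7], but then $\sigma_v$ is classical.

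Another approach is to compute $K$ classically when the weights are small. A cluster expansion for $K$ was proposed in [8], but it has a convergence problem for noncommuting interactions [9, 10]. Even exponential locality of $K$ would not by itself give a polynomial-time algorithm. A ball of radius $\log(1/\epsilon)$ in the square lattice has superpolynomial Hilbert space dimension, and in a dense machine the ball is the whole system.

**Our Contribution:** We give what is, to our knowledge, the first polynomial-time algorithm for the true gradient that allows extensively many hidden units, dense connectivity and noncommuting terms on both layers. It covers a neighbourhood, of size independent of $n$, of every classical restricted Boltzmann machine with bounded weight per unit. This includes all few-body Hamiltonians of bounded weight per unit at high temperature. It also includes low-temperature restricted machines in a weak transverse field, as in [2].

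The algorithm never accesses $\sigma_v$. We derive a closed equation for the modular flow of single-qubit operators and solve it with a quantum circuit that calls itself.

We then prove that, under a standard cryptographic assumption, no efficient classical algorithm does the same. Known quantum advantages for Gibbs sampling need a sufficiently low constant temperature [13]. Ours persists at every high constant temperature, where $\sigma$ is separable and can be sampled classically [11, 12].

## 2 Training Boltzmann Machines

We consider $H=\sum_{j=1}^D\theta_jP_j$, where the $P_j$ are Pauli strings of weight at most $k$ and $D=O(n^k)$. The *strength* of such a sum is

$$\max_x\sum_{j:\,x\in\operatorname{supp}P_j}|\theta_j|.$$

Write $\partial_P$ for the derivative in the direction of an operator $P$. The objective and its gradient are

$$\mathcal O=\mathrm{Tr}[\rho\log\rho]+\mathrm{Tr}[\rho K]+\log\mathcal Z,\qquad \partial_P\mathcal O=\mathrm{Tr}[\rho\,\partial_PK]-\mathrm{Tr}[\sigma P].\tag{1}$$

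The second term of the gradient is measured directly on the Gibbs state. Our concern is the first term, known as the *positive phase*.

### 2.1 Gradient based training for nearly restricted Hamiltonians

**Definition 1.** A *$(J,\beta)$-machine* has Hamiltonian $H=H_0+V$, where $V$ is arbitrary of strength at most $\beta$, and

$$H_0=H_{\rm vis}+\sum_{y\text{ hidden}}b_yZ_y$$

has strength at most $J$. Here $H_{\rm vis}$ and the $b_y$ are polynomials in the visible $Z$ operators. All terms have weight at most $k$.

Thus $H_0$ is a classical restricted Boltzmann machine, possibly with lateral and higher-order visible couplings. Let $K_0$ be its effective Hamiltonian. For visible operators $A$ put

$$LA=[K,A],\qquad L_0A=[K_0,A],\qquad A(t)=e^{itL}A=e^{iKt}Ae^{-iKt}.$$

For operators on all units put

$$\mathcal I_s(A)=e^{-sH}Ae^{sH},\qquad \Phi(A)=\mathrm{Tr}_h[Ae^{-H}]\,e^{K}.$$

Let $f$ be the probability density $f(s)=\frac\pi4\operatorname{sech}^2(\pi s/2)$. The first lemma is a variant of the gradient formula of [5], which rests on an identity from [14].

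**Lemma 2.** *Let $B_P=\int_0^1\Phi(\mathcal I_s(P))\,ds$. Then*

$$\partial_PK=\int_{\mathbb R} f(s)\,\frac{B_P(s)+B_P^\dagger(s)}2\,ds.\tag{2}$$

We will show that $B_P$ is an average of simple unitaries that can be sampled classically. The hard part is to evolve them under $K$. At the imaginary times $\pm i$ this evolution needs no logarithm, because for visible $A$

$$e^{-L}A=\Phi(\mathcal I_1(A)),\qquad e^{L}A=(e^{-L}A^\dagger)^\dagger.\tag{3}$$

The next lemma relates all real times to these two.

**Lemma 3.** *Let $\mathcal S=\frac12(e^{L}e^{-L_0}-e^{-L}e^{L_0})$. For a visible operator $p$ put $F_\tau=e^{i\tau L_0}p$. Then for all real $t$ and $\tau$,*

$$p(t)=F_\tau(t-\tau)+i\int_0^\tau dv\int_{\mathbb R}ds\,f(s)\,\big(\mathcal SF_{\tau-v-s}\big)(t-\tau+v+s).\tag{4}$$

We apply (4) to single-qubit Pauli operators $p$. Both $F_\tau$ and $\mathcal SF_\tau$ can be expanded in products of elementary unitaries, which we call *letters*. The modular flow preserves products, so we obtain a closed nonlinear system for the evolved letters $a(t)$.

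This system cannot be integrated forward in time, since its right side involves times later than $t$. However, those times carry a small total weight when $V$ is weak. We can therefore solve the system by recursion on the accuracy.

A circuit *block-encodes* $A$ if $A$ is its block with all ancillas in $|0\rangle$ at input and output.

> **Algorithm 1: Modular flow by recursion**
>
> **Input:** a letter $a$ and a time $t$, held in quantum registers, and a level $N$.
>
> **Output:** a block-encoding of an approximation to $a(t)$.
>
> 1. If $N\le0$, do nothing.
> 2. In superposition over random seeds, sample a term $w\,P\,a_1(t')\cdots a_m(t')$ whose mean is $a(t)/\alpha$. Here $w$ is a phase, $P$ is a Pauli string and $\alpha$ is a constant.
> 3. Apply each $a_l(t')$ by calling this algorithm at level $N-\lfloor\log_2m\rfloor-1$. Apply $wP$ and uncompute the sample.
> 4. Remove the factor $1/\alpha$ by oblivious amplitude amplification.

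Step 4 is possible because the unknown operator $a(t)$ is unitary. In step 3, long products are computed less accurately, which is affordable because they are rare. The bookkeeping is in the spirit of lazy perfect sampling [18], multilevel Picard iteration [19] and the composition of quantum subroutines at average cost [20].

**Theorem 4.** *Fix $k$, $J$ and $\delta>0$. There are constants $\beta,C>0$ such that the following hold for every $(J,\beta)$-machine and every $\epsilon\in(0,1)$.*

1. *For every Pauli operator $p$ on one visible unit and every real $t$, a circuit of $\mathrm{poly}(n)\,(e^{|t|}/\epsilon)^\delta$ gates block-encodes an operator within $\epsilon$ of $p(t)$.*
2. *For every Pauli string $P$ of weight at most $k$, a circuit of $\mathrm{poly}(n)\,\epsilon^{-\delta}$ gates block-encodes an operator within $\epsilon$ of $\partial_PK/C$.*
3. *For every data state $\rho$, the positive phase $\mathrm{Tr}[\rho\,\partial_PK]$ can be estimated to error $\epsilon$, with probability at least $2/3$, using $O(\epsilon^{-2})$ copies of $\rho$ and $\mathrm{poly}(n)\,\epsilon^{-2-\delta}$ gates.*

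*Errors in 1 and 2 are in operator norm. The circuits are computed from the weights in time polynomial in their size, and they use no Gibbs states.*

Some bound on $\beta$ is necessary. Let $V$ be an antiferromagnetic Ising model with coupling $0.6$ on a cubic graph of hidden units. Integrating the positive phase over the coupling gives its log-partition function, which is NP-hard to approximate [21]. So the theorem fails for $\beta=2$ unless $\mathrm{NP}\subseteq\mathrm{BQP}$.

**Corollary 5.** *Fix the Pauli strings allowed in $H_0$ and in $V$. Let $\Omega$ be the convex set of weights that give $(J,\beta)$-machines, with $\beta$ as in Theorem 4. Given copies of $\rho$ and of the Gibbs states $\sigma(\theta)$, one can find in time $\mathrm{poly}(n,1/\epsilon)$, with probability at least $2/3$, a point $\theta\in\Omega$ satisfying*

$$\langle\nabla\mathcal O(\theta),\theta'-\theta\rangle\ge-\epsilon\qquad\text{for all }\theta'\in\Omega.$$

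At high temperature the Gibbs states need not be supplied. If $H$ has strength at most $c/k$, for a universal constant $c$, classical $\mathrm{poly}(n,1/\epsilon)$-time algorithms sample product states whose mixture is $\epsilon$-close to $\sigma$ in trace distance, and estimate $\log\mathcal Z$ to error $\epsilon$ [12]. In that regime we may also take $H_0=0$ and declare any set of qubits visible.

**Corollary 6.** *If the strength of $H$ is below a constant depending only on $k$, the von Neumann entropy of any subsystem of $\sigma$ can be estimated to additive error $\epsilon$ in quantum time $\mathrm{poly}(n,1/\epsilon)$.*

### 2.2 Classical hardness of training with one hidden unit

Suppose the temperature is high and $\rho$ is a bit string. By [12], the gradient of an all-visible machine can then be estimated classically. So can the gradient of the variational bound of [1] with one hidden unit.

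The true gradient behaves differently. Tracing out one unit mixes the real-time dynamics of the visible Hamiltonian into $\partial_PK$, with weight of order $e^{-2\pi|t|}$. That dynamics can run a parallel quantum computation.

**Theorem 7.** *For every $\beta>0$ there are a constant $c$ and a polynomial-time classical reduction with the following property. Its input is a circuit of depth $\Delta$ with $G\ge2$ two-qubit gates, acting on $|0\cdots0\rangle$, whose output qubit takes one of its two values with probability at least $2/3$. It produces a bit string $x$, visible Pauli strings $P,P'$ of weight at most three, and a Hamiltonian $H$ such that:*

- *$H$ has $k=4$, bounded degree and strength at most $\beta$;*
- *there is one hidden unit, and it occurs in a single term;*
- *for $\rho=|x\rangle\langle x|$,*
$$|\partial_P\mathcal O-\partial_{P'}\mathcal O|\ge \exp(-c\,\Delta^2\log G),$$
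*and the sign of this difference determines the likely output value.*

**Corollary 8.** *Suppose that for some $\beta>0$ a randomized classical algorithm estimates these gradient components to error $\epsilon$ in time $\exp(\mathrm{polylog}(n/\epsilon))$. Then every promise problem decided by polynomial-time uniform quantum circuits of polylogarithmic depth has a randomized quasi-polynomial-time algorithm. In particular, so does the decisional Diffie–Hellman problem in prime-order subgroups of $\mathbb Z_p^*$.*

For small $\beta$, Theorem 4 and [12] estimate the same components in quantum polynomial time.

## 3 Conclusion

The exponentially small eigenvalues of the visible state do not prevent relative entropy training. Near any classical restricted machine of bounded strength, the modular flow obeys an equation that a quantum computer can solve efficiently. For this class we obtain the guarantee sought in [1]: Gibbs state preparation is the only remaining obstacle to efficient gradient descent. One hidden unit already separates the quantum and classical costs of the gradient, unless decisional Diffie–Hellman has a quasi-polynomial algorithm.

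Several questions remain. Our threshold $\beta$ decreases very quickly with $J$ and $k$, and we have not tried to make it practical. Corollary 5 gives approximate stationary points, not global minima. We do not know whether the factor $\epsilon^{-\delta}$ can be made polylogarithmic, or whether the consequence in Corollary 8 can be strengthened to polynomial time for polynomial-time gradient algorithms.

## References

[1] N. Wiebe and L. Wossnig. Generative training of quantum Boltzmann machines with hidden units. arXiv:1905.09902.

[2] M. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy and R. Melko. Quantum Boltzmann machine. arXiv:1601.02036.

[3] M. Kieferová and N. Wiebe. Tomography and generative data modeling via quantum Boltzmann training. arXiv:1612.05204.

[4] L. Coopmans and M. Benedetti. On the sample complexity of quantum Boltzmann machine learning. arXiv:2306.14969.

[5] M. M. Wilde. Fundamentals of quantum Boltzmann machine learning with visible and hidden units. arXiv:2512.19819.

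[6] I. T. Lim and I. H. Kim. A quantum algorithm for modular flow. arXiv:2508.16826.

[7] M. Demidik, C. Tüysüz, N. Piatkowski, M. Grossi and K. Jansen. Expressive equivalence of classical and quantum restricted Boltzmann machines. arXiv:2502.17562.

[8] T. Kuwahara, K. Kato and F. Brandão. Clustering of conditional mutual information for quantum Gibbs states above a threshold temperature. arXiv:1910.09425.

[9] A. Bluhm, Á. Capel and A. Pérez-Hernández. Strong decay of correlations for Gibbs states in any dimension. arXiv:2401.10147.

[10] A. D. Kim, T. H. Yang and J. Y. Lee. High-temperature Gibbs states are uniformly Markovian and trivial. arXiv:2611.26626.

[11] A. Bakshi, A. Liu, A. Moitra and E. Tang. High-temperature Gibbs states are unentangled and efficiently preparable. arXiv:2403.16850.

[12] H. Putterman, A. Zlokapa and J. Cotler. When quantum thermal states look classical. arXiv:2607.28536.

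[13] T. Bergamaschi, C.-F. Chen and Y. Liu. Quantum computational advantage with constant-temperature Gibbs sampling. arXiv:2404.14639.

[14] D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. Commun. Math. Phys. 352 (2017).

[15] O. Bratteli and D. W. Robinson. *Operator Algebras and Quantum Statistical Mechanics 2*, Section 6.2. Springer.

[16] D. Berry, A. Childs, R. Cleve, R. Kothari and R. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. STOC 2014.

[17] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019.

[18] K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. SIAM J. Comput. 51 (2022).

[19] W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. arXiv:1607.03295.

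[20] A. Belovs, S. Jeffery and D. Yolcu. Taming quantum time complexity. Quantum 8 (2024).

[21] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. Ann. Probab. 42 (2014).

[22] M. B. Hastings. Quantum belief propagation. Phys. Rev. B 76 (2007).

[23] X. Chen, M. Feldman and J. Hu. Geodesic convexity of small neighborhood in the space of Kähler potentials. J. Funct. Anal. 279 (2020).

[24] S. Lacoste-Julien. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

[25] R. P. Feynman. Quantum mechanical computers. Found. Phys. 16 (1986).

[26] M. Christandl, N. Datta, A. Ekert and A. Landahl. Perfect state transfer in quantum spin networks. Phys. Rev. Lett. 92 (2004).

[27] R. Cleve and J. Watrous. Fast parallel circuits for the quantum Fourier transform. FOCS 2000.

## 4 Supplemental material

### 4.1 Mathematical preliminaries

We assume $J\ge1$. Unless stated otherwise, constants depend only on $k$ and $J$.

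Besides $f$ we use the density $g(\xi)=\frac1\pi\log\coth(\pi|\xi|/4)$, a rescaling of the quantum belief propagation kernel [22]. Their Fourier transforms are standard (see also [5]):

$$\int f(s)e^{i\omega s}ds=\frac{\omega}{\sinh\omega},\qquad \int g(\xi)e^{i\omega\xi}d\xi=\frac{\tanh\omega}{\omega}.\tag{5}$$

At infinity, $f(s)=O(e^{-\pi|s|})$ and $g(\xi)=O(e^{-\pi|\xi|/2})$.

A random variable $Y\ge0$ is *light* if $\Pr[Y>m]\le Ce^{-m/C}$ for a constant $C$. Suppose $N$ is light and each $Y_i$ is uniformly light conditionally on the earlier ones. Then $Y_1+\dots+Y_N$ is light. Indeed, if the sum exceeds $m$, then either $N>m/C'$ or the first $\lfloor m/C'\rfloor$ terms sum to more than $m$. For large $C'$, the second event is exponentially unlikely by Chernoff's bound.

The classical effective Hamiltonian is

$$K_0=H_{\rm vis}-\sum_y\log(2\cosh b_y).$$

For a visible unit $x$, let a superscript $(x)$ select the terms that contain $Z_x$. The energy change on flipping $x$ is

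$$\varphi_x:=X_xK_0X_x-K_0=-2H_{\rm vis}^{(x)}+2\sum_yb_y^{(x)}\int_0^1\tanh\big(b_y-2vb_y^{(x)}\big)\,dv.\tag{6}$$

We call $b=b_y-2vb_y^{(x)}$, with $v\in[0,1]$, a *field*. The Pauli coefficients of a field have total absolute value at most $J$. So do those of $H^{(x)}_{\rm vis}$ and all the $b_y^{(x)}$ taken together.

The *letters* are the following visible unitaries:

- rank 0: single-qubit Pauli operators;
- rank 1: $e^{i\xi b}$, with $b$ a field and $|\xi|\le1$;
- rank 2: $e^{i\xi\varphi_x}$, with $|\xi|\le1$.

A *word* is a finite product of letters. Put $\varphi_p=\varphi_x$ for $p\in\{X_x,Y_x\}$, and $\varphi_p=0$ for $p=Z_x$. Then for complex $z$,

$$e^{zL_0}p=p\,e^{z\varphi_p}.\tag{7}$$

In particular $F_\tau$ is a word of length at most $|\tau|+2$.

### 4.2 Recursive amplitude amplification

We use the following form of oblivious amplitude amplification.

**Lemma 9** ([16, 17]). *Let $q\ge3$ be odd. Suppose a circuit block-encodes an operator with singular value decomposition $A=\sum_i s_i|u_i\rangle\langle v_i|$. Then $q$ uses of the circuit and its inverse, with reflections on the ancillas between them, block-encode*

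$$\Psi(A)=\sum_i\sin(q\arcsin s_i)\,|u_i\rangle\langle v_i|.$$

Put $\alpha=1/\sin(\pi/2q)\ge2$, so that $\Psi(U/\alpha)=U$ for every unitary $U$. The map $\Psi$ is a fixed polynomial in $A$ and $A^\dagger$. On the unit ball it therefore has a Lipschitz constant $\Lambda\ge1$ that depends only on $q$.

**Lemma 10.** *Let $\{U_\lambda\}$ be a finite family of unitaries on at most $n$ qubits, with heights $\mathrm{ht}(\lambda)\ge2$, and let $r\ge1$. Suppose a Boolean circuit of size $g_0\ge n$ maps a label $\lambda$ and a uniformly random seed to a phase $w\in\{\pm1,\pm i\}$, a Pauli string $P$ and labels $\lambda_1,\dots,\lambda_m$, with $m\ge0$. Assume that for every $\lambda$,*

$$\Big\|\frac{U_\lambda}\alpha-\mathbb E\big[wPU_{\lambda_1}\cdots U_{\lambda_m}\big]\Big\|\le\frac{\zeta\,\mathrm{ht}(\lambda)}{2\Lambda},\tag{8}$$

$$\mathbb E\Big[(2m)^r\sum_{l=1}^m\mathrm{ht}(\lambda_l)\Big]\le\frac{\mathrm{ht}(\lambda)}{2\Lambda}.\tag{9}$$

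*Then for every integer $N\ge0$ with $2^{-rN}\ge\zeta$ there is a circuit of $O(g_0(8q)^N)$ gates which, controlled on a register holding $\lambda$, block-encodes an operator within $2^{-rN}\mathrm{ht}(\lambda)$ of $U_\lambda$.*

*Proof.* We use induction on $N$. At levels $N\le0$ take the identity, whose error is at most $2\le2^{-rN}\mathrm{ht}(\lambda)$. Every circuit will have one extra control bit that switches it off.

For $m\ge1$ put $i(m)=\lfloor\log_2m\rfloor+1$, so that $m<2^{i(m)}\le2m$. At level $N\ge1$, apply Hadamard gates to a seed register and run the sampler reversibly. For each $1\le i<N$ and each $l=2^i,\dots,1$, include a call to the level $N-i$ circuit on the register for $\lambda_l$, with fresh ancillas. Switch this call on only if $i(m)=i$ and $l\le m$. Then apply $wP$, uncompute the sampler and repeat the Hadamard gates.

The calls do not change the label registers. Hence the result block-encodes

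$$A_\lambda=\mathbb E\big[wP\tilde U_{\lambda_1}\cdots\tilde U_{\lambda_m}\big],$$

where the tildes denote approximations at level $N-i(m)$. All factors are contractions, so their errors add. By (8) and (9),

$$\Big\|A_\lambda-\frac{U_\lambda}{\alpha}\Big\|\le\frac{\zeta\,\mathrm{ht}(\lambda)}{2\Lambda}+2^{-rN}\,\mathbb E\Big[(2m)^r\sum_l\mathrm{ht}(\lambda_l)\Big]\le\frac{2^{-rN}\mathrm{ht}(\lambda)}\Lambda.$$

Applying Lemma 9 gives the claimed error.

The number of ancillas satisfies $a_N\le\sum_{1\le i<N}2^ia_{N-i}+O(g_02^N)$, so $a_N=O(g_05^N)$. The number of gates satisfies

$$G_N\le q\sum_{1\le i<N}2^iG_{N-i}+O(g_05^N).$$

Since $q\sum_{i\ge1}(4q)^{-i}<1/2$, we get $G_N=O(g_0(8q)^N)$. ∎

### 4.3 Deferred proofs

#### 4.3.1 Derivation of the gradient and flow equations

The maps $L$ and $L_0$ are self-adjoint for the Hilbert–Schmidt inner product, so we may use their functional calculus.

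*Proof of Lemma 2.* Apply Duhamel's formula to both sides of $e^{-K}=\mathrm{Tr}_he^{-H}$, and multiply on the right by $e^K$. This gives

$$B_P=-(\partial_Pe^{-K})\,e^K=\int_0^1e^{-sL}(\partial_PK)\,ds.\tag{10}$$

Taking the adjoint replaces $L$ by $-L$. Hence $\frac12(B_P+B_P^\dagger)=\frac{\sinh L}{L}\,\partial_PK$, and (5) inverts this relation. ∎

*Proof of Lemma 3.* We claim that

$$L-L_0=\int f(s)\,e^{isL}\,\mathcal S\,e^{-isL_0}\,ds.\tag{11}$$

Multiply on the left by a spectral projection $\Pi_\omega$ of $L$, and on the right by a spectral projection $\Pi^0_\nu$ of $L_0$. The left side becomes $(\omega-\nu)\Pi_\omega\Pi^0_\nu$. The right side becomes

$$\sinh(\omega-\nu)\int f(s)e^{is(\omega-\nu)}ds\;\Pi_\omega\Pi_\nu^0.$$

These agree by (5). Now insert (11) into

$$e^{i\tau L}=e^{i\tau L_0}+i\int_0^\tau e^{ivL}(L-L_0)e^{i(\tau-v)L_0}\,dv.$$

Applying both sides to $p$ and then applying $e^{i(t-\tau)L}$ gives (4). ∎

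Recovering a flow from boundary conditions on a strip was suggested to us by the construction of Kähler geodesics in [23]. We use no result from that work.

#### 4.3.2 Random expansions

For an operator $A$ that depends on the machine, write $A_u$ for its value when $V$ is replaced by $uV$. Letters do not depend on $V$.

**Definition 11.** An *expansion of $A$ with scale $c$* is a randomized classical procedure that outputs $w\in\{\pm1,\pm i\}$, an integer $d\ge0$ and a word $W$, such that

$$A_u=c\,\mathbb E[w\,u^d\,W]\qquad\text{for all }u\in[0,1].$$

Each *step* of the procedure takes $\mathrm{poly}(n)$ arithmetic operations and random draws, and appends $O(1)$ letters. We call $A$ *tame* if, whenever $\beta$ is below some positive constant, it has an expansion with constant scale and a light number of steps. For a family of operators, all these constants must be uniform.

Multiplication by a real number in $[-1,1]$ is implemented by a random sign with that mean. In particular a scale can always be increased, and a procedure can *abort*, meaning that it returns the empty word with an unbiased sign.

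**Lemma 12.**

1. *Sums, products, adjoints and exponentials of tame operators are tame. So are efficiently samplable linear combinations with real or imaginary coefficients of bounded total absolute value.*
2. *Let $A$ be tame and $\eta>0$. For sufficiently small $\beta$, the difference $A-A_0$ has an expansion with scale $\eta$. Its number of steps is light, with constants independent of $\eta$.*
3. *Let $a_1,\dots,a_m$ be letters. Let $E_1,\dots,E_m$ have expansions with scale $\eta\le1$ and a light number of steps. Then $\prod_l(a_l+E_l)-\prod_la_l$ has an expansion with scale $\eta2^m$. Its number of steps is bounded by a sum of $m$ independent light variables.*

*Proof.* 1. For a linear combination, choose a term at random. For a product, concatenate independent samples, multiply the phases and add the degrees $d$. Adjoints of letters are letters. If $A$ has scale $c$, then $e^A$ has scale $e^c$: multiply a Poisson number of independent samples, with mean $c$.

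2. Let $A$ have scale $c$ for strengths up to $\beta_*$, and put $\gamma=\min(1,\eta/c)$. If $\beta\le\gamma\beta_*$, run the procedure on $V/\gamma$. Its output satisfies

$$A_u-A_0=c\gamma\,\mathbb E\big[\mathbf 1_{d\ge1}\,\gamma^{d-1}w\,u^dW\big].$$

3. Choose a nonempty set $T$ of positions with probability proportional to $\eta^{|T|}$, and sample $E_l$ at those positions. The scale is $(1+\eta)^m-1\le\eta2^m$. ∎

By (5), $\tanh b=b\int g(\xi)e^{i\xi b}d\xi$, and $e^{i\xi b}$ is a word of length $\lceil|\xi|\rceil$. So $\tanh b$ has an expansion with scale $J$ in letters of rank at most one. Together with (6) and Lemma 12, this proves the following.

**Lemma 13.** *Every letter of rank 1 or 2 has an expansion in letters of strictly smaller rank, with a light number of steps and scale at most a constant $\alpha_0$.*

#### 4.3.3 Imaginary time evolution

Write $|Q|$ for the weight of a Pauli string, and fix $\Gamma=4J$.

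**Lemma 14.** *For sufficiently small $\beta$, every Pauli string $Q$ and every $s\in[0,1]$,*

$$\mathcal I_s(Q)_u=C^{|Q|}\,\mathbb E\big[w\,u^d\,\Gamma^{-|Q'|}Q'\big]\qquad\text{for all }u\in[0,1].$$

*Here $Q'$ is a Pauli string on all units, and $(w,d,Q')$ is sampled in a light number of steps, each of which increases the weight by at most $k$.*

*Proof.* Let $o(Q)$ count the factors $X$ and $Y$ in $Q$. Put

$$c=4J(e\Gamma)^k,\qquad R(Q)=|Q|+c\,o(Q),\qquad \omega_s(Q)=\Gamma^{|Q|}e^{sR(Q)},$$

and let $y_s(Q)=\mathcal I_s(Q)/\omega_s(Q)$. From $\frac{d}{ds}\mathcal I_s(Q)=-\mathcal I_s([H,Q])$ we obtain

$$y_s(Q)=e^{-sR(Q)}\,\Gamma^{-|Q|}Q+\int_0^se^{-(s-s')R(Q)}\sum_jc_j(s')\,y_{s'}(Q_j)\,ds'.\tag{12}$$

The sum runs over the $P_j$ that anticommute with $Q$. Here $P_jQ=\pm iQ_j$, and $c_j$ is imaginary with

$$|c_j(s')|=2|\theta_j|\,\omega_{s'}(Q_j)/\omega_{s'}(Q).$$

A term of $H_0$ is diagonal. It can anticommute with $Q$ only if it meets a factor $X$ or $Y$, and it leaves $o(Q)$ unchanged. Therefore

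$$\sum_j|c_j(s')|\le2J\,o(Q)\,(e\Gamma)^k+2\beta\,|Q|\,(e^{1+c}\Gamma)^k\le \tfrac12R(Q),$$

provided $\beta\le\frac14(e^{1+c}\Gamma)^{-k}$.

Sample (12) as follows. Wait an exponential time of rate $R(Q)$. If it exceeds $s$, output $Q$. Otherwise, with $s'$ the remaining time, continue from $(Q_j,s')$ with probability $|c_j(s')|/R(Q)$, and abort with the remaining probability. Record the phases in $w$, and let $d$ count the chosen terms of $V$.

Each round continues with probability at most $1/2$. So the number of rounds is light, and the remainder after $m$ iterations of (12) has norm at most $2^{-m}\sup\|y\|$, which tends to zero. The same sampler represents the equation for $uV$, with the additional factor $u^d$. Finally, $\omega_s(Q)\le C^{|Q|}$. ∎

Put $\mathcal D(p)=\mathcal I_1(p)-e^{-H_0}pe^{H_0}$ for a single-qubit Pauli operator $p$. The rescaling in Lemma 12(2) shows that, for sufficiently small $\beta$,

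$$\mathcal D(p)_u=\frac1{2(1+J)}\,\mathbb E\big[w\,u^d\,\Gamma^{-|Q'|}Q'\big].\tag{13}$$

#### 4.3.4 Eliminating the hidden units

The next argument is an operator-valued version of the Kirkwood–Salsburg-type equations used to prove uniqueness of high-temperature equilibrium states, which go back to Greenberg (see [15]).

**Lemma 15.** *The operators $\Gamma^{-|Q|}\Phi(Q)$, for Pauli strings $Q$ on the hidden units, are uniformly tame with scale one. Consequently $\Phi(\mathcal I_s(P))$ and $\Phi(\mathcal I_s(P)\mathcal I_{s'}(P'))$ are uniformly tame for $|P|,|P'|\le k$ and $s,s'\in[0,1]$.*

*Proof.* We have $\Phi(I)=I$, and $\Phi(WA)=W\Phi(A)$ for visible $W$. Let $p$ be a Pauli operator on one hidden unit. Conjugation by $p$ preserves the partial trace, so $\Phi(A)=\Phi(pA\,\mathcal I_1(p))$. Therefore

$$pA\,e^{-H_0}pe^{H_0}=-A\quad\Longrightarrow\quad\Phi(A)=\tfrac12\Phi\big(pA\,\mathcal D(p)\big).\tag{14}$$

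Let $Q\ne I$ be a hidden string, and let $y$ be a unit in its support.

If $Q$ acts on $y$ as $X$ or $Y$, then (14) applies with $A=Q$ and $p=Z_y$.

Otherwise write $Q=Q_1Z_y$. We have $e^{-H_0}X_ye^{H_0}=X_ye^{2b_yZ_y}$, and checking $Z_y=\pm1$ gives

$$(-Z_y+\tanh b_y)\,e^{2b_yZ_y}=-(Z_y+\tanh b_y).$$

So (14) applies with $A=Q+(\tanh b_y)Q_1$ and $p=X_y$. It yields

$$\Phi(Q)=-(\tanh b_y)\,\Phi(Q_1)+\tfrac12\Phi\big(X_yA\,\mathcal D(X_y)\big).\tag{15}$$

Put $\widehat\Phi(Q)=\Gamma^{-|Q|}\Phi(Q)$ and divide (15) by $\Gamma^{|Q|}$. The first term has scale $J/\Gamma=1/4$ in front of $\widehat\Phi(Q_1)$.

In the second term, expand $A$ with scale $1+J$, expand $\mathcal D(X_y)$ by (13), and move the visible factors out to the left. The remaining hidden string has weight at most $|Q|+|Q'|$. So this term also has scale at most $1/4$ in front of $\widehat\Phi$. The same estimate covers the case $p=Z_y$.

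In both cases we obtain

$$\widehat\Phi(Q)_u=\tfrac12\,\mathbb E\big[w\,u^d\,W\,\widehat\Phi(\tilde Q)_u\big],$$

where the word $W$ and the hidden string $\tilde Q$ are sampled in a light number of steps. Iterate this identity, aborting with probability $1/2$ in each round and stopping when the hidden string is $I$. The remainder tends to zero as in Lemma 14, and the total number of steps is light.

For the last assertion, apply this to the hidden part of the strings produced by Lemma 14. The factor $\Gamma^{-|Q'|}$ there pays for the normalization, and Pauli weight is subadditive under products. ∎

In particular $B_P$ is tame.

**Lemma 16.** *Let $\eta\in(0,1]$. For sufficiently small $\beta$, every rank 0 letter $p$ and every real $\tau$, the operator $\mathcal SF_\tau$ has an expansion with scale $\eta\,2^{|\tau|+2}$. Its number of steps is bounded by a sum of at most $|\tau|+2$ independent light variables, with constants independent of $\eta$.*

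*Proof.* The maps $e^{\pm L}$ are algebra automorphisms. By (3) and Lemma 15, $e^{\pm L}p$ is tame. By Lemma 12(1), so is $e^{\pm L}b$ for every field $b$, and so is

$$e^{\pm L}e^{i\xi b}=\exp(i\xi\,e^{\pm L}b),\qquad|\xi|\le1.$$

At $V=0$ this last operator equals $e^{i\xi b}$. Lemma 12(2) and (3) therefore give, for every real $\xi$, an expansion of $e^{\pm L}e^{i\xi b}$ with scale $2^{|\xi|+2}$. Since $\log2<\pi/2$, the function $g(\xi)2^{|\xi|}$ is integrable and has an exponential tail. Drawing $\xi$ from its normalization shows that $e^{\pm L}\tanh b$ is tame. By (6), so is $e^{\pm L}\varphi_x$.

Let $\Theta_\pm=e^{\pm L}e^{\mp L_0}$. These are automorphisms, and they equal the identity at $V=0$. By (7),

$$\Theta_\pm p=(e^{\pm L}p)\exp(\mp e^{\pm L}\varphi_p),\qquad\Theta_\pm e^{i\xi\varphi_x}=\exp(i\xi\,e^{\pm L}\varphi_x).$$

Both are tame for $|\xi|\le1$. By Lemma 12(2), $\Theta_\pm a-a$ has scale $\eta$ for each letter $a$ of the word $F_\tau$. Now apply Lemma 12(3) to the two terms of

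$$\mathcal SF_\tau=\tfrac12(\Theta_+F_\tau-F_\tau)-\tfrac12(\Theta_-F_\tau-F_\tau).\qquad∎$$

### 4.4 Operationalising

*Proof of Theorem 4.* From now on we use expansions only at $u=1$.

Choose an odd $q\ge3$ with $\alpha\ge\alpha_0$. Then $q$, $\alpha$ and $\Lambda$ depend only on $k$ and $J$. Fix an integer $r\ge6\log_2(8q)/\delta$. We will choose constants $M$, $\ell$, $\eta$ and $\beta$ in that order. These, and the constants below, may also depend on $\delta$.

A label is a pair $\lambda=(a,t)$ consisting of a letter and a time. Put

$$U_\lambda=a(t),\qquad\mathrm{ht}(\lambda)=2\,M^{\operatorname{rank}a}\,e^{\ell\lceil|t|/\ell\rceil}.$$

We first construct a sampler with real-valued parameters for which (8) holds with $\zeta=0$, and for which the left side of (9) is at most $\mathrm{ht}(\lambda)/(4\Lambda)$. The string $P$ of Lemma 10 is the identity unless stated otherwise.

**Letters of rank 1 or 2.** Use Lemma 13 with scale $\alpha$, and give every output letter the time $t$. Each output label has height at most $\mathrm{ht}(\lambda)/M$. The length $m$ is light, so $\mathbb E[(2m)^{r+1}]\le C_r$ for some $C_r\ge1$. It suffices to take $M=4\Lambda C_r$.

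**Rank 0 at time zero.** Output $P=p$ and $m=0$, with a random sign of mean $1/\alpha$.

**Rank 0 at time $t\ne0$.** Use (4) with $\tau=\operatorname{sgn}(t)\min(|t|,\ell)$.

With probability $1/\alpha$, output the word $F_\tau$ at time $t-\tau$. This lowers $\lceil|t|/\ell\rceil$ by one. Its contribution to (9) is therefore at most

$$(2\ell+4)^{r+1}M^2e^{-\ell}\,\mathrm{ht}(\lambda).$$

Choose the integer $\ell$ so that this is at most $\mathrm{ht}(\lambda)/(8\Lambda)$.

For the integral in (4), note that $|\tau-v-s|\le\ell+|s|$. By Lemma 16 its total scale is

$$c_\tau=\eta\,|\tau|\,2^{\ell+2}\int f(s)2^{|s|}ds,$$

which is at most one for small $\eta$. Select this branch with probability $c_\tau/\alpha$. Draw $v$ uniformly between $0$ and $\tau$, and draw $s$ with density proportional to $f(s)2^{|s|}$. Sample $i\operatorname{sgn}(\tau)\,\mathcal SF_{\tau-v-s}$ with scale $\eta2^{\ell+|s|+2}$, and give its letters the time $t-\tau+v+s$. If neither branch is selected, abort.

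The output time in the second branch has absolute value at most $|t|+|s|$. So each output height is at most $M^2e^{\ell+|s|}\mathrm{ht}(\lambda)$. Given $s$, Minkowski's inequality bounds $\mathbb E[(2m)^{r+1}]$ by $C'_r(\ell+|s|+2)^{r+1}$. The contribution of this branch to (9) is thus at most

$$\eta\,\ell\,2^{\ell+2}M^2e^{\ell}C'_r\int f(s)\,(2e)^{|s|}(\ell+|s|+2)^{r+1}ds\;\cdot\;\mathrm{ht}(\lambda).$$

The integral is finite because $1+\log2<\pi$. Choose $\eta$ so that this contribution is at most $\mathrm{ht}(\lambda)/(8\Lambda)$. Finally choose $\beta$ as required by Lemmas 14–16.

**Finite precision.** Given $\zeta\in(0,1/2)$, keep only labels of height at most $h_*=16\Lambda/\zeta$ whose real parameters are multiples of $2^{-b_*}$. This is a finite set. Modify the sampler so that it aborts after $m_*$ steps, or when an output height exceeds $h_*$. Round the real parameters of its output towards zero.

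These changes do not increase the left side of (9). By Markov's inequality and lightness, the additional abort probability is at most

$$\mathrm{ht}(\lambda)/h_*+Ce^{-m_*/C}.$$

Since $\|K\|=O(n)$, rounding changes the output product by $O(m_*n2^{-b_*})$.

Every random choice above is a comparison with an explicitly computable probability or a draw from an explicit one-dimensional density. Rejection sampling and fixed-point arithmetic with guard bits therefore reproduce the rounded output within total variation distance $\epsilon_*$. They use a Boolean circuit of size $\mathrm{poly}(n,m_*,b_*,\log h_*,\log(1/\epsilon_*))$. This last approximation changes (8) by at most $2\epsilon_*$, and (9) by $O(\epsilon_*m_*^{r+1}h_*)$.

Take $m_*$, $b_*$ and $\log(1/\epsilon_*)$ to be suitable multiples of $\log(n/\zeta)$. Then (8) and (9) hold, with $g_0=\mathrm{poly}(n,\log(1/\zeta))$.

Apply Lemma 10 with $\zeta=2^{-rN}$, for the least $N$ such that $2^{-rN}\mathrm{ht}(\lambda)\le\epsilon/2$. Since $\mathrm{ht}(a,t)=O(e^{|t|})$, every evolved letter $a(t)$ is block-encoded to error $\epsilon$ with

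$$\mathrm{poly}\big(n,|t|,\log(1/\epsilon)\big)\,\big(e^{|t|}/\epsilon\big)^{\delta/6}\tag{16}$$

gates. Here the error includes the rounding of the input label. This proves part 1.

**The gradient.** By (2) and Lemma 15, $\partial_PK=C\,\mathbb E[wW(s)]$, where $s$ has density $f$ and $W$ is sampled in a light number of steps. Abort if $|s|>\log(C'/\epsilon)$ or if the number of steps exceeds $C'\log(C'/\epsilon)$, and discretize as above. For a large constant $C'$, this changes the mean by at most $\epsilon/2$.

Implement the mean coherently as in Lemma 10, computing each letter to error $\epsilon^2/C''$ for a large constant $C''$. By (16), the cost is $\mathrm{poly}(n,\log(1/\epsilon))\,\epsilon^{-\delta/2}$. This proves part 2.

A Hadamard test on a block-encoding of $A$, with input $\rho$ and ancillas in $|0\rangle$, returns a sign with mean $\operatorname{Re}\mathrm{Tr}[\rho A]$. Averaging $O(\epsilon^{-2})$ tests proves part 3. ∎

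To analyse training we also need a smoothness bound.

**Lemma 17.** *For sufficiently small $\beta$ and $|P|,|P'|\le k$, we have $|\partial_P\mathcal O|\le C$ and $|\partial_{P'}\partial_P\mathcal O|\le C$.*

*Proof.* Tame operators have bounded norm. So $B_P$ is bounded, and by (2) so is $\partial_PK$. Differentiating (10) gives

$$\partial_{P'}B_P=B_PB_{P'}-\int_{0\le s\le s'\le1}\Phi\big(\mathcal I_s(P)\mathcal I_{s'}(P')+\mathcal I_s(P')\mathcal I_{s'}(P)\big)\,ds\,ds',$$

which is bounded by Lemma 15. Since $\|\partial_{P'}e^{isK}\|\le|s|\,\|\partial_{P'}K\|$, differentiating (2) shows that $\partial_{P'}\partial_PK$ is bounded. The first two derivatives of $\log\mathcal Z$ have absolute value at most two, by Duhamel's formula and Hölder's inequality. ∎

*Proof of Corollary 5.* We use the Frank–Wolfe method [24]. The $\ell_1$ diameter of $\Omega$ is at most $R=2n(J+\beta)$.

At the current point $\theta$, estimate each component of (1) to error $\epsilon/(4R)$, taking medians to make failures unlikely. Call the estimate $\hat g$. By linear programming, find $\theta'\in\Omega$ maximizing $\langle\hat g,\theta-\theta'\rangle$. If the maximum is at most $3\epsilon/4$, then $\theta$ has the required property.

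Otherwise $\langle\nabla\mathcal O,\theta-\theta'\rangle\ge\epsilon/2$. Move the fraction $\epsilon/(2CR^2)$ of the way to $\theta'$, with $C\ge1$ as in Lemma 17. The objective decreases by at least $\epsilon^2/(8CR^2)$. It varies by at most $CR$ on $\Omega$, so there are $O(n^3/\epsilon^2)$ iterations. ∎

*Proof of Corollary 6.* Take $H_0=0$ and let the subsystem be visible. Its entropy is $\mathrm{Tr}[\sigma_vK]+\log\mathcal Z$, and

$$K=-(n-n_v)\log2+\sum_j\theta_j\int_0^1(\partial_{P_j}K)_u\,du,\qquad\sum_j|\theta_j|\le n\beta.$$

Sample $j$ and $u$, and apply Theorem 4 with data state $\sigma_v$. The algorithms of [12] supply $\sigma_v$ and $\log\mathcal Z$ to the required inverse-polynomial accuracy. ∎

### 4.5 Classical hardness

Symbols introduced in this subsection are local to it.

*Proof of Theorem 7.* We may assume that $\beta\le1$ and that Lemma 17 applies. Put $\mu=\beta/50$. After each gate, swap its two qubits into fresh ones. This changes $G$ and $\Delta$ by constant factors, and every qubit now meets at most three gates.

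**The machine.** We use Feynman clocks [25] with the couplings of [26]. A clock of length $N$ consists of $N+1$ qubits with a single excitation, at position $j\in\{0,\dots,N\}$. Its Hamiltonian is

$$\frac\mu N\sum_{j=0}^{N-1}\sqrt{(j+1)(N-j)}\;|j+1\rangle\langle j|+\text{h.c.},\tag{17}$$

where each hop acts on two adjacent qubits. On the one-excitation space this is $\frac\mu N\sum_{i=1}^NX_i$ restricted to the symmetric subspace of $N$ spins. So it has norm $\mu$ there. Started at $0$, its position at time $t$ is binomial with parameters $N$ and $\sin^2(\mu t/N)$.

Let $w=\lceil C_1\Delta\log G\rceil$ for a large constant $C_1$, and let $N=4\Delta w$. Give every gate its own clock of length $N$. For a gate in layer $l$, multiply the hop from $lw-1$ to $lw$ by that gate, and the reverse hop by its inverse. Add one uncoupled clock, the *timer*, of length

$$M=\lceil\pi t_*\rceil,\qquad t_*=\frac{\pi N}{2\mu}.$$

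Let $H_c$ be the sum of all the clock Hamiltonians. With one further visible unit $a$ and one hidden unit $y$, set

$$H=H_c+\mu X_aZ_y.$$

Each hop together with its adjoint has norm at most $\mu$ and acts on at most four qubits. Its Pauli coefficients therefore sum in absolute value to at most $16\mu$. Each qubit meets at most three hops, so $H$ has strength at most $48\mu$.

In the data string $x$, all clocks are at position $0$ and all other visible qubits are $0$. Let $e$ be the last qubit of the timer, and put

$$A=Z_{\rm out}\otimes|1\rangle\langle1|_e,\qquad P=Z_aZ_{\rm out},\qquad P'=Z_aZ_{\rm out}Z_e.$$

Then $P-P'=2Z_aA$.

**The gradient.** Here $e^{-K}=2\cosh(\mu)\,e^{-H_c}\otimes I_a$. In particular $\mathrm{Tr}[\sigma Z_aA]=0$, and $L=[H_c,\cdot\,]$. Moreover,

$$\mathrm{Tr}_h\big[e^{-s\mu X_aZ_y}Z_a\,e^{-(1-s)\mu X_aZ_y}\big]=2\cosh\big((2s-1)\mu\big)Z_a.$$

Equation (10) now gives $\partial_{Z_aA}K=Z_a\,\chi(L)A$, where

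$$\chi(\omega)=\frac{\int_0^1e^{-s\omega}\cosh((2s-1)\mu)\,ds}{\cosh\mu\,\int_0^1e^{-s\omega}\,ds}=1-2\mu\tanh\mu\;\frac{\omega\coth(\omega/2)-2\mu\coth\mu}{\omega^2-4\mu^2}.$$

Put $\nu_m=2\pi m$. We use the identities

$$\omega\coth\frac\omega2=2+\sum_{m\ge1}\frac{4\omega^2}{\omega^2+\nu_m^2},\qquad\frac{2\nu}{\omega^2+\nu^2}=\int e^{-\nu|t|}e^{i\omega t}dt.$$

They give

$$\chi(\omega)=1-\int \Upsilon(t)e^{i\omega t}dt,\qquad\Upsilon(t)=\sum_{m\ge1}c_me^{-2\pi m|t|},\qquad c_m=\frac{4\mu\,\nu_m\tanh\mu}{4\mu^2+\nu_m^2}.$$

The $c_m$ are positive and decreasing.

Let $z(t)=\langle x|Z_{\rm out}(t)|x\rangle$. The timer evolves independently of the other qubits, and $\langle x|A|x\rangle=0$. Hence

$$\partial_P\mathcal O-\partial_{P'}\mathcal O=-2\int_{\mathbb R}\Upsilon(t)\,\sin^{2M}(\mu t/M)\,z(t)\,dt.\tag{18}$$

**The clocks run the circuit.** Say that a gate in layer $l$ has *fired* if its clock position is at least $lw$. Let $\mathcal W$ be the unitary, controlled on the clocks, that applies the fired gates in circuit order. Let $H_f$ be the sum of the free clock Hamiltonians (17). We leave out the timer in this part.

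Suppose all clock positions differ by less than $w$. Whenever a clock can cross the edge carrying its gate, no gate of a later layer has fired. Gates in the same layer commute. Therefore $H_c\mathcal W=\mathcal WH_f$ on such configurations.

Under $H_f$ the positions are independent, identically distributed binomial variables. By Hoeffding's inequality, the remaining configurations have probability at most

$$2Ge^{-w^2/(2N)}=2Ge^{-w/(8\Delta)}$$

at every time. Duhamel's formula then gives

$$\big\|e^{-iH_ct}|x\rangle-\mathcal We^{-iH_ft}|x\rangle\big\|\le2G\mu|t|\,\sqrt{2G}\,e^{-w/(16\Delta)}.$$

For large $C_1$ this is at most $1/100$ whenever $|t|\le3t_*/2$.

For $|t|$ in the window $[t_*/2,3t_*/2]$ we have $\sin^2(\mu t/N)\ge1/2$. Under $H_f$, all gates have then fired except with probability $Ge^{-N/8}\le1/100$. So $z(t)$ is within $0.04$ of the expectation of $Z_{\rm out}$ in the output of the circuit. Throughout the window, $z(t)$ has the sign of that expectation and $|z(t)|\ge1/4$.

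**The window dominates.** Put

$$I_0=c_1\int_0^\infty e^{-2\pi t}\Big(\frac{\mu t}M\Big)^{2M}dt=c_1\Big(\frac\mu M\Big)^{2M}\frac{(2M)!}{(2\pi)^{2M+1}}\ge\frac{c_1}{2\pi}\Big(\frac\mu{\pi e}\Big)^{2M}.$$

The normalized integrand is a Gamma density of shape $2M+1$, with mean in $[t_*,t_*+1/2]$. The window contains every point within $40\%$ of this mean. By Chernoff's bound, the probability outside the window is at most

$$2e^{-(2M+1)(0.4-\log1.4)}\le2e^{-M/8}.$$

Consider the measure $\Upsilon(t)\sin^{2M}(\mu t/M)\,dt$ on $t>0$. Since $|\sin v|\le|v|$, its mass outside the window is at most

$$I_0\Big(2e^{-M/8}+\sum_{m\ge2}m^{-2M-1}\Big)\le3I_0e^{-M/8}.$$

Inside the window, $v=\mu t/M\le1/4$ and $\sin v\ge ve^{-v^2/5}$. The mass there is at least $I_0e^{-M/40}(1-2e^{-M/8})$. The same bounds hold for $t<0$.

For large $C_1$, the integral in (18) therefore has the sign that $z$ has in the window, and its magnitude is at least $I_0e^{-M/40}/4=e^{-O(M)}$. Since $M=O(\Delta^2\log G)$, the stated bound follows. By Lemma 17, rounding the weights to polynomially many bits preserves it, with a larger $c$. ∎

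*Proof of Corollary 8.* At polylogarithmic depth, Theorem 7 requires only inverse quasi-polynomial precision. This gives the first claim.

For the second we use Shor's discrete logarithm algorithm, parallelized as in [27]. Let $y_0\in\mathbb Z_p^*$ have prime order $q$. We are given $y_1=y_0^a$, $y_2=y_0^b$ and $y_3=y_0^c$, and must decide whether $c\equiv ab\pmod q$.

Precompute the powers $y_i^{2^j}$ classically. On the input $|1\rangle$, run phase estimation for the four commuting multiplications by $y_i$, each with $\lceil\log_2q\rceil+O(1)$ bits. Iterated modular multiplication has polylogarithmic depth, and so does the approximate Fourier transform [27].

With probability at least $0.9$, rounding the four estimates gives $(u,au,bu,cu)$ modulo $q$, where $u$ is uniformly random. Accept if

$$u\cdot(cu)\equiv(au)\cdot(bu)\pmod q.$$

The rounding and the test also have polylogarithmic depth, and the test is correct unless $u=0$. Small $q$ can be handled by brute force. ∎
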